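# From Sparse Rewards to Bounded Max-Norm: Characterizing $K$-Free Rates in Bandit List Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual combinatorial semi-bandits with $K$ actions and lists of size $m$, sparse rewards make the leading $1/\varepsilon^2$ term of the PAC sample complexity independent of $K$. We ask which other families of reward vectors have this effect. For binary rewards and lists of bounded size, they are exactly the families whose matrix has bounded max-norm $\gamma_2$. If $\gamma_2^2\le g$ and $m\ge112g^2$, then $\big(K^{O(g^2)}+2^{O(g^2)}m^2/\varepsilon^2\big)\log(|\Pi|/\delta)$ samples suffice for any finite policy class $\Pi$, even if the rewards are dense and the family is unknown. Conversely, a $K$-free leading term at any fixed list size forces bounded max-norm. For each fixed $m$, we also determine the leading constant of every binary family, up to constants depending only on $m$. It is the best sparsity achievable by re-encoding the rewards with features that each read $m$ coordinates. Every additional slot matters: for each $m$, there are families whose constant is $\Omega(\sqrt K)$ with $m$ slots and bounded with $m+1$.

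## 1 Introduction

A learner in the contextual combinatorial semi-bandit (CCSB) problem sees a context, selects a list of $m$ out of $K$ actions, and observes the reward of each selected action. In the PAC version, it must identify a nearly best policy in a finite class $\Pi$ in as few rounds as possible. With binary rewards this is bandit list classification. The standard application is recommendation, where the reward vector records which products a customer would buy.

Erez et al. (2024) discovered that for single-label classification, the $1/\varepsilon^2$ term of the sample complexity need not depend on $K$. Erez and Koren (2025) extended this to lists and to $s$-sparse rewards, $\|r\|_1\le s$, with the bound $\widetilde O((K^9/m^8+sm/\varepsilon^2)\log(|\Pi|/\delta))$. The best bound we know of, due to Erez et al. (2026), is
$$\widetilde O\left(\left(\frac{s\min(s,m)}{\varepsilon^2}+\frac{K\min(s,m)}{m\varepsilon}\right)\log\frac{|\Pi|}{\delta}\right).$$

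Simple preferences need not be sparse. A customer who would accept any comedy, or any film by a favorite director, may accept a constant fraction of the catalog. The leading terms above are then linear in $K$. This raises the question: *which families of reward vectors admit a leading term independent of $K$, and does the answer depend on the length of the list?*

A small example shows that the length matters. Suppose every customer accepts nothing, everything, or exactly one product. With $m=1$, the customers who accept everything mask the others, and the leading term is of order $K/\varepsilon^2$. With $m=2$, the second product exposes these customers, and the dependence on $K$ disappears. A list lets the learner evaluate *joint* functions of several rewards, and such functions can be sparse when the rewards are not. We show that this mechanism accounts for all $K$-free rates, and we determine when it is available.

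### 1.1 Summary of Contributions

View a family $\mathcal R\subseteq\{0,1\}^K$ as a matrix with one row per reward vector. Let $\gamma_2(\mathcal R)$ be its max-norm, a standard complexity measure in collaborative filtering. Let $\kappa_m(\mathcal R)$ be the optimal coefficient of $\varepsilon^{-2}\log(|\Pi|/\delta)$. Both are defined in Section 2.

- **A characterization.** A collection of binary families has bounded $\kappa_m$ for some fixed $m$ if and only if it has bounded max-norm. Lists of size $O(\gamma_2^4)$ suffice. The learner needs only a bound on the norm, and accesses $\Pi$ through an ERM oracle (Theorem 1 and Corollary 1).

- **The leading constant at each list size.** For fixed $m$, the constant $\kappa_m(\mathcal R)$ matches a *local sparsity* parameter $s_m(\mathcal R)$ up to constants (Theorem 2). For example, monotone binary rewards have $\kappa_1=\Theta(K)$, and $\kappa_m=\Theta(\log^2K)$ for every fixed $m\ge2$ (Appendix B).

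- **A strict hierarchy.** For every $k$, there are families with $\gamma_2^2\le k+1$ whose constant drops from $\Omega_k(\sqrt K)$ to $O(k^3)$ when the list grows from $k$ to $k+1$ (Theorem 5). The worst-case list size needed is therefore polynomial in $\gamma_2$, with exponent between 2 and 4. The same example shows that the characterization fails for real-valued rewards.

The main difficulty is that a max-norm factorization describes a customer by a latent vector that the learner cannot observe. We prove that for binary rewards, it can be replaced by a sparse vector, each of whose coordinates is determined by $O(\gamma_2^4)$ rewards (Theorem 3). We then apply low-variance exploration to these coordinates.

Our focus is the dependence on $K$ for general families. For rewards that are already sparse, the bound of Erez et al. (2026) is better than ours in $m$ and in the lower-order term.

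### 1.2 Additional Related Work

**Low-variance exploration.** Our algorithm adapts the two-phase scheme and logarithmic potential of Erez et al. (2024) and Erez and Koren (2025). Its potential-decrease analysis follows Agarwal et al. (2014). Regret bounds for CCSB without sparsity were given by Kale et al. (2010) and Krishnamurthy et al. (2016).

**Structured rewards.** Earlier work exploits covariance in semi-bandits (Perrault et al., 2020), known correlations in best-arm identification (Gupta et al., 2021), and low rank of the mean reward matrix (Jedra et al., 2024). Our assumption concerns realized rewards and allows full rank.

**Factorization norms in learning.** Srebro and Shraibman (2005) studied the max-norm for matrix completion. Edmonds et al. (2020) showed that its approximate version governs non-interactive locally private estimation. Like their lower bound, ours turns a dual certificate into hard distributions. Their users can randomize arbitrary functions of their data, whereas our learner can only read coordinates.

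**Boolean matrices of bounded max-norm.** Hambardzumyan et al. (2023) conjectured that such matrices are signed sums of boundedly many blow-ups of identity matrices. Goh and Hatami (2025) proved this up to a polylogarithmic factor in the dimension. We borrow two of their ideas: finding a large set of columns on which every row is nearly constant, and subtracting its average while tracking near-integrality, as in Green and Sanders (2008).

To our knowledge, Beke et al. (2026) have since proved the conjecture. We cite that preprint from memory, and its argument may overlap with ours. We claim no novelty for a sparse decomposition as such. The new feature of Theorem 3 is that the factors can be read from a few entries of a row. Our proof is self-contained.

## 2 Problem Setup

The actions are $[K]$, where $K\ge2$, and $\mathcal A$ is the set of $m$-element subsets of $[K]$, called lists. A *reward family* is a nonempty finite set $\mathcal R\subseteq[0,1]^K$. It is *binary* if $\mathcal R\subseteq\{0,1\}^K$. In each round:

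1. A pair $(x,r)$ is drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal R$, and the learner sees $x$.
2. The learner chooses any list $a\in\mathcal A$.
3. The learner observes $r_a=(r(y))_{y\in a}$.

**PAC setting.** Let $\Pi$ be a finite class of at least two policies $\pi:\mathcal X\to\mathcal A$. The value of $\pi$ is $r_{\mathcal D}(\pi)=\mathbb E\sum_{y\in\pi(x)}r(y)$. As in Erez and Koren (2025), the learner must output a member of $\Pi$. With probability at least $1-\delta$, its value must be within $\varepsilon$ of the best value in $\Pi$.

Let $n(\mathcal R,\Pi,\varepsilon,\delta)$ be the fewest rounds in which a learner that knows $\mathcal R$ achieves this for every $\mathcal D$. The *leading constant* is
$$\kappa_m(\mathcal R)=\sup_{\mathcal X,\ \Pi,\ 0<\delta\le1/2}\ \limsup_{\varepsilon\to0}\ \frac{\varepsilon^2\,n(\mathcal R,\Pi,\varepsilon,\delta)}{\log(|\Pi|/\delta)}.$$

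**Dictionaries.** A function on $\mathcal R$ is *$\ell$-local* if it is determined by $r_S$ for a fixed set $S$ of at most $\ell$ actions. An *$\ell$-local dictionary* for $\mathcal R$ consists of $\ell$-local real functions $\phi=(\phi_1,\dots,\phi_D)$, called features, and vectors $c_y\in\mathbb R^D$, such that
$$\|c_y\|\le1,\qquad r(y)=\langle c_y,\phi(r)\rangle\qquad\text{for all }r\in\mathcal R,\ y\in[K].$$
Unmarked norms are Euclidean. The *local sparsity* $s_\ell(\mathcal R)$ is the infimum of $\max_{r\in\mathcal R}\|\phi(r)\|^2$ over these dictionaries.

**The max-norm.** The number $\gamma_2(\mathcal R)$ is the minimum of $\max_r\|u_r\|\cdot\max_y\|v_y\|$ over all factorizations $r(y)=\langle u_r,v_y\rangle$. The features $\phi(r)=r$ are $1$-local, and every function is $K$-local. Hence
$$\max_{r\in\mathcal R}\|r\|^2\ \ge\ s_1(\mathcal R)\ \ge\ s_2(\mathcal R)\ \ge\ \dots\ \ge\ s_K(\mathcal R)=\gamma_2(\mathcal R)^2.\tag{1}$$
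In particular, $s$-sparse families have $\gamma_2^2\le s$.

For a dense example, give each product $y$ a set $A_y$ of at most $L$ tags. Let each customer $r$ care about a set $W_r$ of at most $t$ tags and decide by an arbitrary personal Boolean rule applied to $A_y\cap W_r$. Möbius inversion gives $r(y)=\sum_{B\subseteq W_r}\lambda_r(B)\mathbf 1\{B\subseteq A_y\}$ with $|\lambda_r(B)|\le2^{|B|}$. Thus $\gamma_2^2\le5^t2^L$, regardless of the numbers of products and tags.

**ERM oracle.** Given pairs $(x_i,w_i)\in\mathcal X\times\mathbb R^K$, the oracle returns a policy maximizing $\sum_i\sum_{y\in\pi(x_i)}w_i(y)$. An oracle for nonnegative weights suffices, because adding a constant to all weights preserves the maximizers.

## 3 Main Result: A Characterization of $K$-Free Rates

**Theorem 1.** *Let $g\ge1$ be an integer and let $112g^2\le m\le K$. There is a learner, given $g$ but not the reward family, with the following guarantee. If the rewards lie in a binary family with $\gamma_2^2\le g$, it outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$, using*
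$$\left(K^{O(g^2)}+\frac{2^{O(g^2)}m^2}{\varepsilon^2}\right)\log\frac{|\Pi|}{\delta}$$
*samples and $K^{O(g^2)}$ ERM calls. If the family is known, the term $K^{O(g^2)}$ in the sample bound improves to $\widetilde O(g^3K^3)$, and $\widetilde O(gK)$ calls suffice.*

The leading term is within a factor depending only on $g$ of the usual full-information bound $O(m^2\varepsilon^{-2}\log(|\Pi|/\delta))$. The next theorem supplies the converse and also covers shorter lists.

**Theorem 2.** *There is an absolute constant $C$ such that every binary family satisfies*
$$2^{-m-13}\big(s_m(\mathcal R)-36\big)\ \le\ \kappa_m(\mathcal R)\ \le\ Cm^2s_m(\mathcal R).$$
*The upper bound holds for $m\le K$, and the lower bound for $m\le K/2$.*

**Corollary 1.** *For any collection of binary families, over action sets of arbitrary sizes, the following are equivalent:*

1. *For some $m$, the constant $\kappa_m$ is bounded over the members with at least $m$ actions.*
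2. *The max-norm is bounded over the collection.*
3. *For some $m$, the local sparsity $s_m$ is bounded over the collection.*

*Proof.* Statement 1 implies statement 2 by Theorem 2 and (1); members with $K<2m$ satisfy $\gamma_2^2<2m$ automatically. Statement 2 implies statement 3 by Theorem 3 below. Statement 3 implies statement 1 by Theorem 2. ∎

Both upper bounds use Algorithm 1. Given an $m$-local dictionary, let $S_j$ be a list that determines $\phi_j$. For a list $a$ and a distribution $p$ on $\Pi$, define
$$\omega_a(j)=\frac1m\sum_{y\in a}c_y(j)^2,\qquad Q_{p,x}(j)=\frac1{2D}+\frac12\sum_{\pi\in\Pi}p(\pi)\,\omega_{\pi(x)}(j).$$
Each of these sums to at most $1$ over $j\in[D]$.

> **Algorithm 1: Exploration over a local dictionary**
>
> *Input:* an $m$-local dictionary, $s>0$, and sample sizes $N_1,N_2$. Set $\eta=1/(2D)$ and $T=\lfloor2D\log(2D)\rfloor+1$.
>
> **Phase 1.**
> 1. For $i=1,\dots,N_1$, draw $j_i\in[D]$ uniformly and play $S_{j_i}$. Define
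> $$\widehat V_p(\pi)=\frac D{N_1}\sum_{i=1}^{N_1}\frac{\phi_{j_i}(r_i)^2\,\omega_{\pi(x_i)}(j_i)}{Q_{p,x_i}(j_i)}.$$
> 2. Initialize $p$ to a fixed point mass.
> 3. Repeat at most $T$ times: find $\pi\in\arg\max\widehat V_p$ by an ERM call. If $\widehat V_p(\pi)\le25s$, leave the loop. Otherwise set $p\leftarrow(1-\eta)p+\eta\mathbf 1_\pi$.
>
> **Phase 2.**
>
> 4. In each of $N_2$ fresh rounds $i$, choose $j$ with probability $Q_{p,x_i}(j)$, play $S_j$, and set $\hat r_i(y)=c_y(j)\phi_j(r_i)/Q_{p,x_i}(j)$ for all $y$. With the leftover probability, play any list and set $\hat r_i=0$.
> 5. Return the ERM policy for the pairs $(x_i,\hat r_i)$.

### 3.1 Analysis

The upper bounds rest on three steps, proved in Appendices A.1–A.3.

**Sparse features that a list can read.** The central step is the following structural statement.

**Theorem 3.** *Let $\mathcal R\subseteq\{0,1\}^K$ satisfy $\gamma_2(\mathcal R)^2\le g$ for an integer $g\ge1$. There is a $112g^2$-local dictionary for the entire cube $\{0,1\}^K$ such that:*

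- *it has at most $9gK$ features, each bounded by $81g^3$ in absolute value;*
- *at each $r\in\mathcal R$, at most $2^{O(g^2)}$ features are nonzero.*

*In particular, $s_{112g^2}(\mathcal R)\le2^{O(g^2)}$.*

We write each column of the reward matrix as a sum of as many integer-valued pieces as possible, subject to two constraints. The first is a norm budget, which allows only $O(g)$ pieces. The second requires the pieces to be linearly recoverable from partial sums that lie near the convex hull of the columns. Each such partial sum equals a rounded average of $O(g)$ rewards, which gives locality. If too many distinct pieces were nonzero at one row, some column could be split further while preserving both constraints. This gives sparsity.

**Low-variance estimation.** The second moment of the Phase 2 estimate of $r_{\mathcal D}(\pi)$ is at most $m^2V_p(\pi)$, where
$$V_p(\pi)=\mathbb E\sum_{j=1}^D\frac{\phi_j(r)^2\,\omega_{\pi(x)}(j)}{Q_{p,x}(j)}.$$
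Phase 1 makes $V_p(\pi)=O(s)$ for all policies simultaneously.

**Lemma 1.** *Suppose $\mathbb E\|\phi(r)\|^2\le s$ and $\max_j\phi_j(r)^2\le bs$ almost surely, where $b\ge1$. With suitable $N_1,N_2$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $O(D\log(2D))$ ERM calls and*
$$O\left(\left(bD^3\log(2D)+\frac{m^2s}{\varepsilon^2}\right)\log\frac{|\Pi|}\delta\right)$$
*samples.*

Taking $b=1$ and letting $s$ decrease to $s_m(\mathcal R)$ proves the upper bound of Theorem 2. Taking $b=1$ with the dictionary of Theorem 3 proves Theorem 1 for a known family.

**Learning the dictionary.** Lemma 1 needs sparsity only in expectation. For an $\ell$-local dictionary, $\mathbb E\|\phi(r)\|^2$ depends only on the $\ell$-wise marginals of $r$. The learner estimates these marginals to an accuracy independent of $\varepsilon$, and selects a dictionary by semidefinite programming. The dictionary is valid on the whole cube, so reward vectors missed at this stage cause no bias.

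### 3.2 Lower Bound

We state the lower bound for two-valued rewards, which include binary rewards.

**Theorem 4.** *Let $\mathcal R\subseteq\{0,\beta\}^K$ with $0<\beta\le1$. Suppose $m\le K/2$ and $s_m(\mathcal R)\ge36$. For every $N\ge4K^4$, there is a class $\Pi$ of $N$ policies such that, for all sufficiently small $\varepsilon$,*
$$n(\mathcal R,\Pi,\varepsilon,1/4)\ge\frac{s_m(\mathcal R)\log N}{2^{m+12}\,\varepsilon^2}.$$

Since $\log(4N)\le2\log N$, this completes Theorem 2. The proof, in Appendix A.4, uses duality to assign each action a perturbation of a common reward distribution. On average, a perturbation raises the reward of its own action but is nearly invisible to any single list. The learner must find the policy whose recommendations drive the perturbation.

The exponential factor cannot be made polynomial. For the family of linear functions on $\mathbb F_2^m$, one list reveals all $K=2^m$ rewards, so $\kappa_m=O(m^2)$. Yet $s_m\ge\gamma_2^2=\Omega(2^m)$, because a Hadamard matrix of order $K$ has max-norm $\sqrt K$.

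Our last result, proved in Appendix A.5, shows that the list size in Theorem 1 must grow with $g$.

**Theorem 5.** *For every $k\ge1$ and prime $q\ge k$, there is a binary family $\mathcal R_{k,q}$ on $K=q^2$ actions with*
$$\gamma_2(\mathcal R_{k,q})^2\le s_{k+1}(\mathcal R_{k,q})\le k+1,\qquad s_k(\mathcal R_{k,q})\ge\frac{\sqrt K}{4k}.$$
*Consequently $\kappa_{k+1}=O(k^3)$, whereas $\kappa_m=\Omega_k(\sqrt K)$ as $q\to\infty$ for every $m\le k$.*

Scale these rewards by $(k+1)^{-1/2}$. The resulting families have max-norm at most $1$, and Theorem 4 still makes $\kappa_k$ unbounded. Thus no fixed list size works for all real-valued families with $\gamma_2\le1$.

## 4 Conclusion and Open Problems

For binary rewards and bounded lists, a $K$-free leading term is equivalent to sparsity after a local re-encoding. Both are equivalent to bounded max-norm. Several quantitative questions remain open.

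**The critical list size.** The smallest list size that works for all binary families with $\gamma_2^2\le g$ lies between $g$ and $112g^2$. We do not know the correct exponent.

**The size of the constant.** Can the factor $2^{O(g^2)}$ be made polynomial in $g$ while keeping lists of polynomial size?

**The cost of an unknown family.** Learning the dictionary contributes the additive term $K^{O(g^2)}$. It would be useful to make its exponent independent of $g$.

## A Proofs for Section 3

### A.1 Local Sparsification

Fix a factorization $r(y)=\langle u_r,v_y\rangle$ with $\|u_r\|\le1$ and $\|v_y\|^2\le g$. For a vector $w$, let $Uw$ be the function $r\mapsto\langle u_r,w\rangle$ on $\mathcal R$, so that $\|Uw\|_\infty\le\|w\|$. Put
$$\mathcal V=\operatorname{conv}\{v_y:y\in[K]\},\qquad\rho_k=\tfrac14\,3^{k-8g}\quad(1\le k\le8g).$$

A *splitting* of action $y$, of length $1\le k\le8g$, is a tuple of nonzero functions $f_1,\dots,f_k:\mathcal R\to\mathbb Z$ with three properties.

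- **(S1)** $\sum_if_i=Uv_y$.
- **(S2)** There are vectors $w_i$ with $\|f_i-Uw_i\|_\infty\le\rho_k$ and $\sum_i\|w_i\|^2\le g+k/4$.
- **(S3)** There is a collection $\mathcal I$ of $k$ subsets of $[k]$ whose indicator vectors form a basis of $\mathbb R^k$. For each $I\in\mathcal I$, the function $f_I=\sum_{i\in I}f_i$ is within sup-distance $\rho_k$ of $U\mathcal V$.

If $Uv_y\ne0$, then $(Uv_y)$ is a splitting of length one. If $Uv_y=0$, we assign $y$ the empty tuple.

Each $f_i$ is nonzero and integer-valued, so $\|w_i\|\ge3/4$. By (S2), $9k/16\le g+k/4$. Every splitting therefore satisfies
$$k\le\tfrac{16}5g\le4g,\qquad g+\tfrac k4\le2g,\qquad\|f_i\|_\infty\le\sqrt{2g}+\tfrac14\le2g.\tag{2}$$

**Lemma 2.** *For every splitting of $y$, there is a set $S\ni y$ with $|S|\le56g^2$ such that $r_S$ determines $f_1(r),\dots,f_k(r)$ for $r\in\mathcal R$.*

*Proof.* Fix $I\in\mathcal I$ and $v\in\mathcal V$ with $\|f_I-Uv\|_\infty\le1/4$. We use Maurey's sampling argument. Draw $n=17g$ actions $y_1,\dots,y_n$ independently from convex weights representing $v$. Then
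$$\mathbb E\Big\|\frac1n\sum_tv_{y_t}-v\Big\|^2\le\frac gn<\frac1{16}.$$
For some outcome, therefore, $|f_I(r)-\frac1n\sum_tr(y_t)|<1/2$ for all $r\in\mathcal R$. These $17g$ rewards determine the integer $f_I(r)$.

By (S3), the $k$ values $f_I(r)$ determine every $f_i(r)$. Including $y$, we have used at most $17gk+1\le56g^2$ actions. ∎

The next lemma is a variant of Proposition 3.1 of Goh and Hatami (2025).

**Lemma 3.** *Let $X,Z$ be finite nonempty sets. Suppose $G:Z\times X\to\mathbb Z$ satisfies $|G(z,y)-\langle u_z,w_y\rangle|\le1/4$, where $\|u_z\|\le1$ and $\|w_y\|^2\le2g$. For every $0<\theta<1/2$, there are a set $X'\subseteq X$ with $|X'|\ge\theta^{32g}|X|$ and a function $G^*:Z\to\mathbb Z$ such that*
$$|\{y\in X':G(z,y)\ne G^*(z)\}|\le2\theta|X'|\qquad\text{for every }z.$$

*Proof.* We maintain a nonempty set $X'$ and a ball containing its vectors. Initially $X'=X$, the center is $o=0$, and the squared radius is $2g$.

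Suppose that for some $z$ and integer $h$, both $\{y\in X':G(z,y)\le h\}$ and $\{y\in X':G(z,y)\ge h+1\}$ have at least $\theta|X'|$ elements. The product $\langle u_z,w_y\rangle$ is at most $h+1/4$ on the first set and at least $h+3/4$ on the second. Hence, for a suitable $u\in\{u_z,-u_z\}$, one of the two sets satisfies $\langle u,w_y-o\rangle\ge1/4$ throughout. On that set,
$$\|w_y-o-u/4\|^2\le\|w_y-o\|^2-\tfrac1{16}.$$
Replace $X'$ by that set and $o$ by $o+u/4$. The squared radius drops by $1/16$, so this can happen at most $32g$ times.

When the process stops, let $G^*(z)$ be an integer median of $G(z,\cdot)$ on $X'$. By the stopping condition, fewer than $\theta|X'|$ values lie strictly on each side of it. ∎

For each action with $Uv_y\ne0$, choose a **longest** splitting $(f_{y,i})_i$, together with witnesses $(w_{y,i})_i$ and $\mathcal I_y$. Let $\mathcal F$ be the set of distinct functions occurring in these splittings.

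**Lemma 4.** *At each $r_0\in\mathcal R$, at most $2^{O(g^2)}$ members of $\mathcal F$ are nonzero.*

*Proof.* For each $f\in\mathcal F$ with $f(r_0)\ne0$, choose one occurrence $f=f_{y,i_0}$. Its *type* is $(k,\mathcal I_y,i_0)$, where $k$ is the length of the splitting of $y$. By (2), there are at most $16g^22^{16g^2}$ types.

Put $\theta=\rho_1/(32g^2)$. It suffices to show that each type occurs fewer than $(8g+1)\theta^{-32g}=2^{O(g^2)}$ times. Suppose a type $(k,\mathcal I,i_0)$ occurs at least this often, and let $X$ be the corresponding set of actions. The functions $f_{y,i_0}$, $y\in X$, are pairwise distinct and nonzero at $r_0$. We construct a longer splitting for some $y\in X$.

*A common part.* Apply Lemma 3 with $Z=\mathcal R\times[k]$ and $G((r,i),y)=f_{y,i}(r)$. Here $w_y=(w_{y,1},\dots,w_{y,k})$, and $u_{(r,i)}$ has $u_r$ in block $i$ and zeros elsewhere. We obtain a set $X'$ of size $n\ge8g+1$ and integer-valued functions $f_i^*(r)=G^*(r,i)$.

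Each value $f_i^*(r)$ equals $f_{y,i}(r)$ for some $y\in X'$. Hence $\|f_i^*\|_\infty\le2g$ and $f_{i_0}^*(r_0)\ne0$. Writing bars for averages over $X'$, we have
$$\|f_i^*-\bar f_i\|_\infty\le2\theta\cdot4g=\frac{\rho_1}{4g}\le\frac{\rho_k}k.\tag{3}$$
Together with (S2), this gives, for every $y\in X'$,
$$\|f_i^*-U\bar w_i\|_\infty\le2\rho_k,\qquad\|(f_{y,i}-f_i^*)-U(w_{y,i}-\bar w_i)\|_\infty\le3\rho_k=\rho_{k+1}.\tag{4}$$

*Choosing the action.* The nonnegative numbers $E_y=\|\bar w\|^2+\|w_y-\bar w\|^2$ have the same average over $X'$ as $\|w_y\|^2$. This average is at most $g+k/4$. At most one $y$ has $f_{y,i_0}=f_{i_0}^*$. Thus some $y\in X'$ has $f_{y,i_0}\ne f_{i_0}^*$ and
$$E_y\le\frac n{n-1}\Big(g+\frac k4\Big)\le g+\frac{k+1}4.\tag{5}$$

*The longer splitting.* For this $y$, take the $2k$ functions
$$f_1^*,\dots,f_k^*,\quad f_{y,1}-f_1^*,\dots,f_{y,k}-f_k^*,$$
and delete those that are identically zero. At least one function survives for each $i$, and both survive for $i_0$. The new length $k'$ therefore satisfies $k+1\le k'\le8g$. Property (S1) is immediate, and (S2) follows from (4) and (5).

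To check (S3), fix $I\in\mathcal I$. All actions in $X'$ share the collection $\mathcal I$, so by convexity $\bar f_I$ is within $\rho_k$ of $U\mathcal V$. By (3), $f_I^*$ is within $2\rho_k$ of $U\mathcal V$.

Before deletion, the indicator vectors $(\mathbf 1_I,0)$ and $(\mathbf 1_I,\mathbf 1_I)$, for $I\in\mathcal I$, span $\mathbb R^{2k}$. Their partial sums are $f_I^*$ and $f_{y,I}$, both within $\rho_{k'}$ of $U\mathcal V$. Deleting the coordinates of zero functions leaves these sums unchanged, and the restricted vectors span $\mathbb R^{k'}$. Selecting a basis from them gives (S3). This contradicts the choice of a longest splitting. ∎

*Proof of Theorem 3.* Let $B_y$ be the set given by Lemma 2 for the chosen splitting of $y$, with $B_y=\{y\}$ for an empty tuple. Extend $f_{y,i}$ to a function $h_{y,i}$ on the cube that depends only on $r_{B_y}$, by assigning zero to patterns that do not occur in $\mathcal R$. For each $f\in\mathcal F$, let $\psi_f$ be one of its extensions of this form. On the whole cube,
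$$r(y)=\sum_i\psi_{f_{y,i}}(r)+\sum_i\big(h_{y,i}-\psi_{f_{y,i}}\big)(r)+\Big(r(y)-\sum_ih_{y,i}(r)\Big).$$

Take as features the functions $\psi_f$, the differences $h_{y,i}-\psi_{f_{y,i}}$, and the final bracket for each $y$. By (2), there are at most $9gK$ features, each $112g^2$-local and bounded by $9g^2$. Features of the last two kinds vanish on $\mathcal R$, so Lemma 4 gives the required sparsity.

Each coefficient vector has $\ell_1$-norm at most $8g+1\le9g$. Multiplying the features by $9g$ and dividing the coefficients by $9g$ yields the dictionary. ∎

### A.2 Exploration over a Dictionary

We use the following Chernoff bound. If $\hat\nu$ is the average of $n$ i.i.d. variables $Y\in[0,B]$ with mean $\nu$, then
$$\Pr\big[\hat\nu>2\nu+\alpha\ \text{ or }\ \nu>2\hat\nu+\alpha\big]\le2e^{-n\alpha/(2B)}.\tag{6}$$
It follows from $\mathbb Ee^{Y/B}\le e^{2\nu/B}$ and $\mathbb Ee^{-Y/B}\le e^{-\nu/(2B)}$.

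*Proof of Lemma 1.* The weight $\omega_a(j)$ is a sum over $y\in a$, so maximizing $\widehat V_p$ takes one ERM call. The algorithm makes at most $T+1$ calls.

For fixed $p$ and $\pi$, the quantity $\widehat V_p(\pi)$ averages i.i.d. variables in $[0,2D^2bs]$ with mean $V_p(\pi)$. At most $\sum_{t=1}^T|\Pi|^t\le2|\Pi|^T$ pairs $(p,\pi)$ can arise in the loop. Set
$$N_1=\big\lceil4bD^2\log(8|\Pi|^T/\delta)\big\rceil.$$
By (6), with probability at least $1-\delta/2$, all these pairs satisfy $\widehat V\le2V+s$ and $V\le2\widehat V+s$. We work on this event.

Consider the potential
$$F(p)=-\mathbb E\sum_j\phi_j(r)^2\log Q_{p,x}(j)\ \in\ [0,\,s\log(2D)].$$
Suppose the algorithm updates $p$ to $p'$ using $\pi$. Then $V_p(\pi)>12s$. Put $z=\eta\,\omega_{\pi(x)}(j)/(2Q_{p,x}(j))$, which lies in $[0,1/2]$. We have
$$\log\frac{Q_{p',x}(j)}{Q_{p,x}(j)}\ge\log(1-\eta+z)\ge\log(1-\eta)+\log(1+z)\ge-2\eta+\frac z2.$$
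Consequently $F(p)-F(p')\ge\eta V_p(\pi)/4-2\eta s\ge\eta s$. There are thus at most $2D\log(2D)<T$ updates. The loop ends through its stopping test, and the final $p$ satisfies $V_p(\pi)\le51s$ for every $\pi$.

In Phase 2, let $R_i(\pi)=\sum_{y\in\pi(x_i)}\hat r_i(y)$. The dictionary identity gives $\mathbb ER_i(\pi)=r_{\mathcal D}(\pi)$. Cauchy–Schwarz gives $(\sum_{y\in a}c_y(j))^2\le m^2\omega_a(j)$, so
$$\mathbb ER_i(\pi)^2\le51m^2s,\qquad|R_i(\pi)|\le2Dm\sqrt{bs}.$$
By Bernstein's inequality and a union bound, a sample size
$$N_2=O\left(\Big(1+\frac{m^2s}{\varepsilon^2}+\frac{Dm\sqrt{bs}}\varepsilon\Big)\log\frac{|\Pi|}\delta\right)$$
estimates all policy values within $\varepsilon/2$, with probability at least $1-\delta/2$. The ERM policy is then $\varepsilon$-optimal. Finally, $Dm\sqrt{bs}/\varepsilon\le bD^2+m^2s/\varepsilon^2$, which gives the stated bound. ∎

### A.3 Unknown Reward Families

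*Proof of Theorem 1.* The known-family case was proved in Section 3.1. Let $s_0=2^{O(g^2)}$ be the bound on $\max_{r\in\mathcal R}\|\phi(r)\|^2$ from Theorem 3, which depends only on $g$. Put
$$\ell=112g^2,\qquad\alpha^{-1}=2^\ell\cdot9gK\cdot(81g^3)^2,\qquad s=4s_0+3.$$

For each $\ell$-set $S$, play a list containing $S$ for $\lceil2\alpha^{-1}\log(4(2K)^\ell/\delta)\rceil$ rounds. Let $P_S$ and $\widehat P_S$ be the true and empirical laws of $r_S$, and put $\widetilde P_S(z)=2\widehat P_S(z)+\alpha$. By (6), with probability at least $1-\delta/2$,
$$\max\{P_S(z),\alpha\}\le\widetilde P_S(z)\le4P_S(z)+3\alpha\qquad\text{for all }S\text{ and }z\in\{0,1\}^S.\tag{7}$$

The learner looks for an $\ell$-local dictionary for the cube, with each feature assigned an $\ell$-set $B_j$ that determines it, such that
$$\sum_j\sum_{z\in\{0,1\}^{B_j}}\widetilde P_{B_j}(z)\,\phi_j(z)^2\le s.\tag{8}$$
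Under (7), the dictionary of Theorem 3 satisfies (8). If no solution exists, the learner returns an arbitrary policy.

To find a solution and bound its size, group the features by their sets $S$. Each group defines $2^\ell$ vectors $(\phi_j(z))_{j:B_j=S}$ and $K$ vectors $(c_y(j))_{j:B_j=S}$. All requirements are linear in the Gram matrices of these groups. In particular, the dictionary identities equate multilinear polynomials of degree at most $\ell$, so they amount to $K^{O(\ell)}$ linear equations. This is a semidefinite feasibility problem of size $K^{O(\ell)}$. Any solution can be realized with $D\le(2^\ell+K)\binom K\ell$ features.

By (7) and (8), the selected dictionary satisfies $\mathbb E\|\phi(r)\|^2\le s$ and $\phi_j^2\le s/\alpha$. Apply Lemma 1 on fresh samples, with $b=1/\alpha$ and failure probability $\delta/2$. Both $b$ and $D$ are $K^{O(g^2)}$, and the preliminary stage uses at most $K^{O(g^2)}\log(2/\delta)$ rounds. ∎

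### A.4 Lower Bound via Duality

Assume the hypotheses of Theorem 4, and write $\sigma=\sqrt{s_m(\mathcal R)}\ge6$.

**Lemma 5.** *There are fully supported distributions $P$ on $\mathcal R$ and $\mu$ on $[K]$, with $\mu(y)\ge1/(2K)$, and functions $H_y:\mathcal R\to\mathbb R$, such that:*

1. *$\mathbb E_PH_y=0$ for every $y$, and $\mathbb E_{y\sim\mu}H_y(r)=0$ for every $r$.*
2. *$\mathbb E_{y\sim\mu}\mathbb E_{r\sim P}[H_y(r)\,r(y)]\ge\sigma/4$.*
3. *$\mathbb E_{y\sim\mu}(\mathbb E_P[H_yf])^2\le\mathbb E_Pf^2$ for every $m$-local function $f$.*

*Proof.* Consider all finite representations $M(r,y):=r(y)=\sum_jf_j(r)d_j(y)$ with $m$-local $f_j$. By rescaling, the definition of $s_m$, and the AM–GM inequality, each of them satisfies
$$\max_r\sum_jf_j(r)^2+\max_y\sum_jd_j(y)^2\ge2\sigma.$$
The achievable vectors $\big((\sum_jf_j(r)^2)_r,(\sum_jd_j(y)^2)_y\big)$ form a convex set. Indeed, we can multiply both factors of one representation by $\sqrt\lambda$, multiply those of another by $\sqrt{1-\lambda}$, and concatenate.

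The minimax theorem gives distributions $P_0,\mu_0$ such that every representation satisfies $\sum_j(\mathbb E_{P_0}f_j^2+\mathbb E_{\mu_0}d_j^2)\ge2\sigma$. Let $P,\mu$ be their averages with the uniform distributions, which loses at most a factor of two. Rescaling each term so that its two $L_2$ norms agree shows that every representation satisfies
$$\sum_j\|f_j\|_P\|d_j\|_\mu\ge\sigma/2.\tag{9}$$

Let $\mathcal L$ be the span of the products $f\otimes d$ with $f$ $m$-local. For $A\in\mathcal L$, let $\|A\|_*$ be the infimum of the sum in (9) over representations of $A$. This is a seminorm, and $\|M\|_*\ge\sigma/2$.

Let $\mathsf C$ be the orthogonal projection in $L_2(P\times\mu)$ that centers both variables:
$$\mathsf C(f\otimes d)=(f-\mathbb E_Pf)\otimes(d-\mathbb E_\mu d).$$
It maps $\mathcal L$ into itself and does not increase $\|\cdot\|_*$. With $\bar r=\mathbb E_Pr$,
$$(M-\mathsf CM)(r,y)=\bar r(y)+\sum_{y'}\mu(y')\big(r(y')-\bar r(y')\big).$$
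The first term has seminorm at most $1$, and the second at most $1/2$. Hence $\|\mathsf CM\|_*\ge\sigma/2-3/2\ge\sigma/4$.

By Hahn–Banach, there is $H^0\in L_2(P\times\mu)$ with $|\langle H^0,A\rangle|\le\|A\|_*$ on $\mathcal L$ and $\langle H^0,\mathsf CM\rangle=\|\mathsf CM\|_*$. Put $H=\mathsf CH^0$ and $H_y(r)=H(r,y)$. Properties 1 and 2 follow. Moreover, $|\langle H,f\otimes d\rangle|\le\|f\|_P\|d\|_\mu$ for $m$-local $f$. Maximizing over $d$ gives property 3. ∎

*Proof of Theorem 4.* Put $\tau=16\varepsilon/\sigma$, and let $\varepsilon$ be small enough that $\tau\|H\|_\infty\le1/2$. Then each $P_y=(1+\tau H_y)P$ is a probability distribution.

For a list $S$, a superscript $S$ denotes the law of $r_S$. There are at most $2^m$ possible patterns $z$. Applying property 3 to their indicators gives
$$\mathbb E_{y\sim\mu}\,\chi^2(P_y^S\,\|\,P^S)=\tau^2\sum_z\frac{\mathbb E_{y\sim\mu}\big(\mathbb E_P[H_y\mathbf 1\{r_S=z\}]\big)^2}{P^S(z)}\le2^m\tau^2.\tag{10}$$

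*The instances.* A context is a tuple $x=(y_i,a_i)_{i=1}^N$ of independent pairs. In each pair, $y_i\sim\mu$ and $a_i$ is a uniformly random list containing $y_i$. The policies are $\pi_i(x)=a_i$. Under $\mathcal D_i$, the conditional reward distribution is $P_{y_i}$. Under $\mathcal D_0$, it is $P$, and all policies have the same value $v_0$.

Under $\mathcal D_i$, property 1 shows that $r$ has marginal law $P$. It is also independent of $a_j$ for $j\ne i$, so these policies still have value $v_0$. Averaging over the other members of $a_i$, the value of $\pi_i$ is
$$v_0+\tau\,\mathbb E_{y\sim\mu,\,r\sim P}\left[H_y(r)\left(\frac{K-m}{K-1}r(y)+\frac{m-1}{K-1}\|r\|_1\right)\right]\ge v_0+\frac{\tau\sigma}8=v_0+2\varepsilon.$$
Here we used properties 1 and 2, and $m\le K/2$. A successful learner must therefore output $\pi_i$ under $\mathcal D_i$.

*Information gained per round.* Fix a learner that uses $n$ rounds. Let $\mathbb P_i$ be the law of its transcript under $\mathcal D_i$, including its internal randomness. Let $L_t(i)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds. Let $Z_t(i)$ be this process stopped when it first reaches or exceeds $\sqrt N$. Under $\mathbb P_0$, both are martingales with mean one.

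Fix a round $t$, and define
$$\zeta_i=Z_{t-1}(i)\,\mathbf 1\{Z_{t-1}(i)<\sqrt N\},\qquad\bar\zeta=\frac1N\sum_i\zeta_i,\qquad\hat\mu(y)=\frac1N\sum_i\zeta_i\mathbf 1\{y_{t,i}=y\}.$$
Work under $\mathbb P_0$, and condition on the past, the current context, and the chosen list $S$. The expected increment of $Z(i)\log Z(i)$ is $\zeta_i\,\mathrm{KL}(P^S_{y_{t,i}}\|P^S)$. By $\mathrm{KL}\le\chi^2$ and (10), its average over $i$ is at most
$$\sum_y\hat\mu(y)\,\chi^2(P_y^S\|P^S)\le2^m\tau^2\max_y\frac{\hat\mu(y)}{\mu(y)}.$$
This bound does not depend on $S$.

Given only the past, $\hat\mu(y)/\mu(y)$ has mean $\bar\zeta$ and variance at most
$$\frac{\sum_i\zeta_i^2}{N^2\mu(y)}\le\frac{2K\bar\zeta}{\sqrt N}.$$
Bound the largest deviation by the square root of the sum of squared deviations. Since $\mathbb E_0\bar\zeta\le1$ and $N\ge4K^4$, Jensen's inequality gives
$$\mathbb E_0\max_y\frac{\hat\mu(y)}{\mu(y)}\le1+\sqrt{\frac{2K^2}{\sqrt N}}\le2.$$
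Summing over the rounds,
$$\frac1N\sum_i\mathbb E_0[Z_n(i)\log Z_n(i)]\le2^{m+1}\tau^2n.\tag{11}$$

*Probability of success.* Let $B_i=\{Z_n(i)\ge\sqrt N\}$. Optional stopping and the inequality $z\log z\ge-1/e$ give
$$\mathbb P_i(B_i)=\mathbb E_0[Z_n(i)\mathbf 1_{B_i}]\le\frac{\mathbb E_0[Z_n(i)\log Z_n(i)]+1/e}{\log\sqrt N}.$$
Outside $B_i$, we have $L_n(i)<\sqrt N$. Hence
$$\mathbb P_i(\text{output }\pi_i)\le\mathbb P_i(B_i)+\sqrt N\,\mathbb P_0(\text{output }\pi_i).$$
Average over $i$ and apply (11). A learner with success probability at least $3/4$ must satisfy
$$\frac34\le\frac{2^{m+2}\tau^2n}{\log N}+\frac2{e\log N}+\frac1{\sqrt N}.$$
Since $N\ge64$, the last two terms sum to less than $1/2$. Therefore
$$n\ge\frac{\log N}{2^{m+4}\tau^2}=\frac{\sigma^2\log N}{2^{m+12}\varepsilon^2}.\qquad∎$$

### A.5 Every Slot Matters

*Proof of Theorem 5.* Identify the actions with the plane $\mathbb F_q^2$, and fix $k$ directions. Let $\mathcal R_{k,q}$ consist of the indicators of the empty set, the $q^2$ singletons, and the $kq$ lines in these directions. We identify sets with their indicators.

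For each nonempty member $B$, the function $\mathbf 1\{r=B\}$ is $(k+1)$-local on this family. A line is recognized from two of its points. The singleton $\{y\}$ is recognized from $y$ and one other point on each of the $k$ lines through $y$. Each $r(y)$ is the sum of $k+1$ of these functions, and at most one function is nonzero at any $r$. Multiplying them by $\sqrt{k+1}$ proves $s_{k+1}\le k+1$.

Now take a $k$-local dictionary with $\|\phi(r)\|^2\le s$ for all $r$, and put $\psi(r)=\phi(r)-\phi(\emptyset)$. Then $\|\psi(r)\|^2\le4s$. Also $\|\psi(\{y\})\|\ge1$, because $\langle c_y,\psi(\{y\})\rangle=1$.

Suppose feature $j$ is determined by $S$, where $|S|\le k$. If $y\notin S$, then $\psi_j(\{y\})=0$. If $y\in S$, one of the $k$ lines through $y$ avoids $S\setminus\{y\}$. This line $L$ satisfies $L\cap S=\{y\}$, so $\psi_j(L)=\psi_j(\{y\})$, and distinct points of $S$ give distinct lines. Thus $\sum_y\psi_j(\{y\})^2\le\sum_L\psi_j(L)^2$. Summing over $j$,
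$$q^2\le\sum_y\|\psi(\{y\})\|^2\le\sum_L\|\psi(L)\|^2\le4skq.$$
Hence $s_k\ge q/(4k)$. The remaining claims follow from (1) and Theorem 2. ∎

## B Single Actions and Monotone Rewards

With $m=1$ and no affine relations among the rewards, sparsity around a fixed baseline is the only source of a $K$-free rate.

**Theorem 6.** *Let a binary family $\mathcal R$ affinely span $\mathbb R^K$, and let $\Delta$ be its Hamming diameter. Then $\Delta/4\le s_1(\mathcal R)\le2(\Delta+1)$. Consequently $1+\kappa_1(\mathcal R)=\Theta(\Delta)$.*

*Proof.* For the upper bound, fix $r_0\in\mathcal R$. Use the constant feature $\sqrt2$ and the features $\sqrt2\,(r(y)-r_0(y))$. Action $y$ has coefficient $r_0(y)/\sqrt2$ on the constant feature and $1/\sqrt2$ on its own feature.

For the lower bound, write each $1$-local feature as $\phi_j(r)=\alpha_j+\beta_jr(y_j)$. The dictionary identities are affine, so they extend to $\mathbb R^K$. Comparing coefficients of $r(y)$ gives $\sum_{j:y_j=y}c_y(j)\beta_j=1$, and hence $\sum_{j:y_j=y}\beta_j^2\ge1$. For all $r,r'\in\mathcal R$, it follows that
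$$\|r-r'\|_1\le\|\phi(r)-\phi(r')\|^2\le4\max_{r''\in\mathcal R}\|\phi(r'')\|^2.$$
The claim about $\kappa_1$ follows from Theorem 2. ∎

Monotone rewards arise when the actions are ordered offers and each customer accepts all offers up to a personal threshold.

**Theorem 7.** *Let $\mathcal R=\{\mathbf 1_{\{1,\dots,i\}}:0\le i\le K\}$. As $K\to\infty$, we have $\kappa_1(\mathcal R)=\Theta(K)$, and $\kappa_m(\mathcal R)=\Theta_m(\log^2K)$ for every fixed $m\ge2$.*

*Proof.* The family affinely spans $\mathbb R^K$ and has diameter $K$, so the first claim follows from Theorem 6.

For the second, we use the standard dyadic decomposition. Set $r(K+1)=0$. The indicator that the threshold $i$ lies in $[a,b]\subseteq[K]$ equals $r(a)-r(b+1)$, which is $2$-local. Each threshold lies in $O(\log K)$ dyadic intervals, truncated to $[K]$. Each $r(y)=\mathbf 1\{i\in[y,K]\}$ is a sum of $O(\log K)$ of their indicators. After normalization, $s_2=O(\log^2K)$.

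Conversely, the $K\times K$ triangular all-ones matrix has max-norm $\Theta(\log K)$ (see Matoušek et al., 2020). By (1), $s_m=\Omega(\log^2K)$ for every $m$. Theorem 2 completes the proof. ∎
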